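# Distributionally Fair Clustering with Constant Slack: The Optimal Approximation Ratio Is 3

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson, Bera, Das and Liu introduced a model of fair clustering in which each individual receives a distribution over $k$ centers, and similar individuals must receive distributions that are close in $f$-divergence. Their algorithm picks centers by a $\rho$-approximation that ignores fairness and then assigns individuals fairly. This approach has ratio $\rho+2$. We determine the best possible ratio when the fairness bounds may be exceeded by a constant factor and the centers come from a given candidate set.

For every finite $p\ge1$ and every metric space, we give a polynomial-time $(3+\varepsilon)$-approximation for the $\ell_p$ objective. It opens at most $k$ centers and exceeds the fairness bounds by a factor depending only on $p$ and $\varepsilon$. We prove that ratio $3-\varepsilon$ is NP-hard, even with any constant-factor slack in both fairness and the number of centers. For large $p$ some slack is necessary: with exact fairness, the optimal ratio tends to $5$ as $p$ grows.

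## 1 Introduction

Individual fairness, as formulated by Dwork et al. [10], asks that a randomized decision treat similar people similarly. Anderson et al. [1] brought this principle to clustering. Each point $j$ is mapped to a distribution $\mu_j$ over $k$ centers, subject to $D_f(\mu_j\|\mu_{j'})\le\mathcal F(j,j')$ for a given similarity measure $\mathcal F$.

Their algorithm has two stages. It first opens the centers of a $\rho$-approximate unconstrained clustering, and then computes the cheapest fair assignment to them. The resulting ratio is $\rho+2$ (Fact 3 below). Better unconstrained algorithms cannot take this guarantee very far. With a given candidate set, the hardness of maximum coverage [11] forces $\rho^p\ge1+(3^p-1)/e$. The guarantee is therefore above $3.73$ for $k$-median and above $3.98$ for $k$-means, and it approaches $5$ for large $p$.

In this paper, we ask how much of this loss is caused by fairness, and how much by choosing the centers without looking at $\mathcal F$.

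**Our setting: fairness up to a constant factor.** We call a solution *$M$-fair* if it satisfies the constraints with $M\mathcal F$ in place of $\mathcal F$. In the language of [10], its Lipschitz constant is $M$ instead of $1$. We always compare its cost with the best *exactly* fair solution.

### 1.1 Our Contribution

- **An approximation algorithm for every $\ell_p$ objective.** We compute an $M$-fair solution with at most $k$ centers and cost at most $(3+\varepsilon)\,\mathrm{OPT}$, where $M=M(p,\varepsilon)$ (Theorem 4). For $k$-means in squared distances the ratio is $9+\varepsilon$, while the two-stage guarantee exceeds $15.8$. The metric and $\mathcal F$ are arbitrary.
- **A matching lower bound.** Ratio $3-\varepsilon$ is NP-hard for every finite $p$, every $f$-divergence and every constant $M$, even if $Mk$ centers are allowed (Theorem 9).
- **The effect of exact fairness.** With $M=1$, ratio $5-\varepsilon$ is NP-hard for all sufficiently large $p$ (Theorem 10). Hence the slack cannot be removed from Theorem 4, and the algorithm of [1] is asymptotically optimal for exact fairness as $p\to\infty$.

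Our algorithm first computes an exactly fair fractional solution. Each individual then draws a constant number of centers from its fractional assignment, and is assigned by a rule that sees only these samples. Every such rule is fair up to a constant factor.

The difficulty is to open centers for which a cheap rule exists. A nearby center is useless to an individual if the samples do not reveal it. We therefore round so that every individual has a short route to an open center through a *constant fraction* of its fractional assignment.

### 1.2 Related Work

The two-stage method comes from work on group fairness [2, 3]. Brubach et al. [4] use it to bound the probability of separating given pairs, with ratio $\rho+2$ and a factor $2$ violation of their constraints. Goyal, Jaiswal and Kumar [12] obtain ratio $3+\varepsilon$ for general constrained clustering, in time exponential in $k$. Cheng et al. [7] show that $3$ is the threshold, in squared cost, for fractional *group*-fair $k$-means in fixed Euclidean dimension. Their algorithm uses centroids and constraints on single clusters. We know of no earlier polynomial-time ratio of $3+\varepsilon$ for the model of [1] in general metrics, with or without constant slack.

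For unconstrained clustering, Byrka et al. [5] obtain $\rho^p=(3^p+1)/2+\varepsilon$, and OpenAI [17] obtains the optimal $1+2/e+\varepsilon$ for $k$-median. Our rounding builds on the iterative process and linear potential of [5], in the proportional form of Hajiaghayi, Mahdian and Mirrokni [13]. We strengthen its guarantee from a distance to a quantile, and we control the number of centers by slightly biasing its choices. We also use the iterative rounding of Krishnaswamy, Li and Sandeep [15] and the surplus removal of Li and Svensson [16]. Our conditioning argument is in the spirit of correlation rounding [18]. Our reductions use Feige's approach to coverage problems [11].

## 2 Problem Definitions and Preliminaries

Let $V$ be a set of $n$ individuals and $A$ a set of candidate centers, both in a metric space with distance $d$. The model of [1] is the case $A=V$. The exponent $p\in[1,\infty)$ is fixed. We write $z_+=\max\{z,0\}$ and $y(B)=\sum_{c\in B}y_c$.

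**Definition 1 ($f$-divergence).** Let $f$ be convex, strictly convex at $1$, and satisfy $f(1)=0$. Set $D_f(P\|Q)=\sum_c Q(c)f(P(c)/Q(c))$, with the usual limits at $Q(c)=0$. We call $D_f$ *subadditive* if $D_f(P^{\otimes M}\|Q^{\otimes M})\le M\,D_f(P\|Q)$ for all $P,Q,M$.

Total variation $D_{\rm TV}$, KL-divergence and squared Hellinger distance are subadditive. We use three standard properties of every $f$-divergence [8]:

1. It is jointly convex.
2. It does not increase when the same map is applied to both distributions (data processing).
3. For every $\tau>0$ there is $\tau'>0$ such that $D_f\le\tau'$ implies $D_{\rm TV}\le\tau$.

**Definition 2 ($M$-fair clustering).** We are given $k\ge1$ and $\mathcal F:V\times V\to[0,\infty]$, where $\infty$ means no constraint. A solution is a set $S\subseteq A$ and a distribution $\mu_j$ on $S$ for each $j\in V$. Its cost is
$$\mathcal L_p(\mu,S)=\Big(\sum_{j\in V}\mathbb E_{s\sim\mu_j}d(j,s)^p\Big)^{1/p}.$$
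It is *$M$-fair* if $D_f(\mu_j\|\mu_{j'})\le M\mathcal F(j,j')$ for all $j,j'$. We write $\mathrm{OPT}$ for the least cost of a $1$-fair solution with $|S|\le k$.

**Fact 3 (two-stage bound; see [1, 2, 4]).** Every nonempty $S\subseteq A$ admits a $1$-fair assignment of cost at most $2\,\mathrm{OPT}+(\sum_j d(j,S)^p)^{1/p}$.

Indeed, map each center $c$ of an optimal solution to its nearest center $s(c)\in S$. Data processing preserves fairness. The cost bound follows from $d(j,s(c))\le2d(j,c)+d(j,S)$ and Minkowski's inequality.

As in [1], we assume a solver for convex programs with $D_f$ constraints. For $D_{\rm TV}$ these are linear programs, so no assumption is needed.

## 3 Algorithm for Individually Fair Clustering

We start from the following relaxation.
$$\begin{aligned}
\text{FAIR-RELAX:}\quad\min\ &\sum_{j\in V}\sum_{c\in A}x_{cj}\,d(j,c)^p\\
\text{s.t. }&\sum_c x_{cj}=1,\qquad 0\le x_{cj}\le y_c\le1,\qquad y(A)\le k,\\
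&D_f(x_j\|x_{j'})\le\mathcal F(j,j')\qquad\forall j,j'\in V.
\end{aligned}$$
Write its value as $n\ell^p$. Then $n^{1/p}\ell\le\mathrm{OPT}$.

> **Algorithm 1**
> 1. Solve FAIR-RELAX to obtain $(x,y)$.
> 2. Round $y$ to a set $S$ of $k+O(1)$ centers, applying Lemma 6 to the demands of Lemma 7.
> 3. For each $\mathbf c\in A^M$, let $\varphi(\mathbf c)$ be a center $s\in S$ minimizing $\sum_j x_j^{\otimes M}(\mathbf c)\,d(j,s)^p$. Let $\mu_j$ be the law of $\varphi(\mathbf c)$ for $\mathbf c\sim x_j^{\otimes M}$.
> 4. Remove the surplus centers using Lemma 8.

**Theorem 4.** *For every $p\in[1,\infty)$ and $\varepsilon>0$ there is a constant $M$ with the following property. For every subadditive $D_f$, Algorithm 1 runs in expected polynomial time and returns an $M$-fair solution with at most $k$ centers and cost at most $(3+\varepsilon)\,\mathrm{OPT}$.*

The proof uses three lemmas, which we prove in Appendix A. The first needs a way to describe routes through a constant fraction of an assignment.

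**Definition 5 (demand).** A *demand* is a pair $(x,a)$, where $x\le y$ is a probability vector on $A$ and $a\in\mathbb R_{\ge0}^A$. Its *defect* is $e(c,c')=(d(c,c')-a_c-a_{c'})_+$. The norms $\|a\|$ and $\|e\|$ are the $L^p$ norms under $x$ and $x\otimes x$. Its *$\eta$-robust distance* to $S$ is
$$Q_\eta(S)=\min\big\{r:\ x(\{c: a_c+d(c,S)\le r\})\ge\eta\big\}.$$

For example, $(x_j,d(j,\cdot))$ is a demand with zero defect. We need nonzero defects because $\varphi$ cannot see true distances and must work with estimates.

**Lemma 6 (rounding).** *For $\varepsilon\in(0,\frac12)$ there are constants $\eta\in(0,\frac14]$, $K$ and $t$, depending only on $p$ and $\varepsilon$, with the following property. Given $y$ with $y(A)\le k$ and an explicit distribution over demands, a randomized polynomial-time procedure returns a nonempty $S$ such that $\Pr[|S|>k+t]\le\varepsilon/4$ and*
$$\mathbb E\,Q_\eta(S)^p\le(3^p+\varepsilon)\,\mathbb E\|a\|^p+K\,\mathbb E\|e\|^p.$$

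**Lemma 7 (sampling).** *For $\varepsilon,\eta,\zeta\in(0,\frac12)$ there is a constant $M$ with the following property. In polynomial time we can compute a distribution over demands with $\mathbb E\|a\|^p=\ell^p$ and $\mathbb E\|e\|^p\le(\zeta\ell)^p$ such that, for every nonempty $S$, the assignment in Step 3 satisfies*
$$n^{-1/p}\mathcal L_p(\mu,S)\le(1+\varepsilon)\big(\mathbb E\,Q_\eta(S)^p\big)^{1/p}+6\varepsilon\ell.$$

**Lemma 8 (surplus).** *Fix $t$ and $\varepsilon\in(0,1)$. Given an $M$-fair solution with at most $k+t$ centers and cost at most $(3+\varepsilon)\,\mathrm{OPT}$, we can find in polynomial time an $M$-fair solution with at most $k$ centers and cost at most $(3+2\varepsilon)\,\mathrm{OPT}$.*

**Proof of Theorem 4.** Take $\eta,K,t$ from Lemma 6, and apply Lemma 7 with $\zeta$ so small that $K\zeta^p\le\varepsilon$. By Markov's inequality, with probability at least $\varepsilon/2-\varepsilon/4$ the rounded set has $|S|\le k+t$ and
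$$\mathbb E_{\rm demand}\,Q_\eta(S)^p\le(1+\varepsilon)(3^p+2\varepsilon)\ell^p.$$
Repeat Step 2 until both conditions hold. Step 3 then has cost at most $(3+O(\varepsilon))\,\mathrm{OPT}$. The map $\varphi$ is the same for all individuals, so
$$D_f(\mu_j\|\mu_{j'})\le D_f(x_j^{\otimes M}\|x_{j'}^{\otimes M})\le M\mathcal F(j,j').$$
Apply Lemma 8 and rescale $\varepsilon$. ∎

## 4 Hardness of Individually Fair Clustering

The ratio in Theorem 4 cannot be improved.

**Theorem 9.** *Fix $p\in[1,\infty)$, an $f$-divergence, $M\ge1$ and $\varepsilon>0$. It is NP-hard to find an $M$-fair solution with at most $Mk$ centers and cost at most $(3-\varepsilon)\,\mathrm{OPT}$. When $A=V$, the same holds with $2-\varepsilon$ in place of $3-\varepsilon$.*

In the hard instances it is easy to open a center near every individual. However, unless the centers encode a good Label Cover labeling, fairness prevents individuals from using their nearby centers.

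For large $p$, the slack in Theorem 4 is also necessary.

**Theorem 10.** *For every $\varepsilon>0$ there is $p_0$ such that the following holds for every fixed $p\ge p_0$. With $D_f=D_{\rm TV}$, it is NP-hard to find a $1$-fair solution with at most $k$ centers and cost at most $(5-\varepsilon)\,\mathrm{OPT}$.*

Fact 3 and [5] give a ratio below $5$ with exact fairness, so Theorem 10 is tight as $p\to\infty$. Both theorems are proved in Appendix B.

## 5 Conclusion

With constant slack in fairness, the approximation threshold is $3$ for every finite $p$. With exact fairness it tends to $5$. We have not determined the exact-fairness threshold for $k$-median or $k$-means, where our lower bound is $3$. For $A=V$, our results place the constant-slack threshold between $2$ and $3$. Our constant $M$ is large, and it would be useful to know the least slack that permits ratio $3+\varepsilon$.

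## A Missing Details from Section 3

### A.1 Rounding with Penalties

We begin with a crude rounding that loses a constant on distances and nothing on penalties. It is a version of the argument in [15].

**Claim 11.** *Let $y\in[0,1]^A$. Suppose each item $i$ of a given list has a weight $w_i\ge0$, a penalty $b_i\ge0$, and a function $\delta_i$ on $A$ with $|\delta_i(c)-\delta_i(c')|\le d(c,c')\le\delta_i(c)+\delta_i(c')$. In polynomial time we can find $S'$ with $|S'|\le\lceil y(A)\rceil$ such that*
$$\sum_i w_i\min\Big\{b_i,\min_{s\in S'}\delta_i(s)^p\Big\}\le\sum_i w_i\Big(10^p\sum_c u_{ic}\,\delta_i(c)^p+(1-u_i(A))\,b_i\Big)$$
*for all vectors $0\le u_i\le y$ with $u_i(A)\le1$.*

**Proof.** Put $k'=\lceil y(A)\rceil$ and take the vectors $u_i$ that minimize the right side. Split the candidates into co-located pieces so that each $u_i$ is the restriction of $y$ to a set $U_i$. Round each positive value of $\delta_i$ up to a power of two, and call the result $\hat\delta_i$.

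Each item is *partial* or *full*, and all start as partial.

- A partial item has $B_i=U_i$ and $\beta_i=b_i$.
- A full item has radius $D_i=\max_{U_i}\hat\delta_i$, with $B_i=\{c\in U_i:\hat\delta_i(c)<D_i\}$ and $\beta_i=(5D_i)^p$.

We also keep a family $\mathcal U$ of disjoint sets, each with a radius. It is initially empty. Consider the linear program that minimizes
$$\sum_i w_i\Big(\sum_{c\in B_i}z_c(5\hat\delta_i(c))^p+(1-z(B_i))\beta_i\Big)$$
subject to $0\le z\le1$, $z(A)\le k'$, $z(B_i)\le1$ for all $i$, and $z(U)=1$ for $U\in\mathcal U$. Initially $z=y$ is feasible, with value at most the claimed bound.

Compute an optimal vertex $z$. If $z(B_i)=1$ for some $i$, set $U_i\leftarrow B_i$ and make $i$ full. If the new $U_i$ meets no member of $\mathcal U$ of radius at most $D_i$, insert it with radius $D_i$ and delete the members it meets. The vector $z$ remains feasible with the same value. Repeat until no constraint $z(B_i)\le1$ is tight. Each iteration makes an item full or shrinks its set, so there are polynomially many iterations.

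The final $z$ is a vertex of a laminar system with integer bounds, so it is integral. Let $S'$ be its support. Every $z(B_i)$ is now zero, so item $i$ contributes $w_i\beta_i$ to the objective.

It remains to check that each full item is within $5D_i$ of $S'$. A set inserted with radius $D$ has diameter at most $2D$. It either contains a point of $S'$ or was deleted by an intersecting set of radius at most $D/2$. By induction on the radius, all its points are within $4D$ of $S'$. The set $U_i$ of a full item meets such a set with $D\le D_i$, and the claim follows. ∎

### A.2 Proof of Lemma 6

We choose a large integer $H$, then a large $L\ge5$, and then a small $\eta$. Put $\gamma=2/(L-1)$, $\theta=L^{-2}$ and $\Delta=4(k+1)$.

**The procedure.** Add a copy $o$ of an arbitrary candidate, with $y_o=1$ throughout. Start with $S=\{o\}$ and run $\Delta H$ rounds.

In each round, every $c\in A$ takes its nearest unit of the current mass $y$. Let $q_{ch}\in[0,1]$ be the fraction of $y_h$ that it takes, for $h\in A\cup\{o\}$. Thus, for every ball $B$ centered at $c$,
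$$\sum_{h\in B}y_hq_{ch}=\min\{1,y(B)\}.\tag{1}$$
Define
$$\Lambda_h=\sum_{c\in A}y_cq_{ch},\qquad s_h=\min\{1,L/\Lambda_h\},\qquad\kappa_{ch}=s_hq_{ch},\qquad X_h=1-\min\{\Lambda_h,L\},$$
$$\pi_h=y_h\max\Big\{1,\frac{\Lambda_h-1}{L-1}\Big\}(1-\theta X_h),$$
with $s_h=1$ if $\Lambda_h=0$. These definitions give
$$(1-\gamma)\,y_h/s_h\le\pi_h\le(1+\gamma)\,y_h/s_h.\tag{2}$$
By (1), $\sum_hy_h\Lambda_h=y(A)\le k$, so $\sum_h\pi_h\le\Delta$.

Select $h$ with probability $\pi_h/\Delta$, and do nothing with the remaining probability. If $h$ is selected, add it to $S$ and multiply $y_c$ by $1-\kappa_{ch}$ for every $c\in A$. After the last round, add the set $S'$ of Claim 11 for the remaining mass on $A$, with the items specified below.

**The number of centers.** Let $N$ be the number of selections so far plus $y(A)$. Selecting $h$ changes $N$ by $X_h$. Since $(1-z)(e^z-1)\le z$ for all real $z$,
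$$\sum_h\pi_h(e^{\theta X_h}-1)\le\theta\sum_hy_h(1-\Lambda_h)=\theta.$$
Hence $\mathbb E e^{\theta N}\le e^{\theta(k+H)}$ at the end. The output has at most $N+2$ centers. By Markov's inequality, $t=\lceil H+3+\theta^{-1}\ln(4/\varepsilon)\rceil$ suffices. The spare unit in $t$ lets us keep the numbers short, by rounding each $y_c$ up to a multiple of $1/(\Delta H|A|)$ after every round. This does not affect the argument below.

**Two bounds on the robust distance.** Fix a demand $(x,a)$. Write $Q=Q_\eta$ and $\lambda=\|a\|+\|e\|$. By Markov's inequality, some $z\in A$ has $a_z\le3\|a\|$ and $\|e(z,\cdot)\|\le3\|e\|$. Let $r$ be the least number with $x(\{c:a_c\le r\})\ge2\eta$. Set
$$g_c=\max\{a_c,r\}+e(z,c)+\eta^{-1/p}\|e(c,\cdot)\|,\qquad v_{ch}=g_c+d(c,h),\qquad\delta(h)=10\lambda+d(z,h).$$
Since $(1-2\eta)r^p\le\|a\|^p$ and $d(z,c)\le a_z+a_c+e(z,c)$,
$$\|g\|\le(1-2\eta)^{-1/p}\|a\|+(3+\eta^{-1/p})\|e\|,\qquad\|\delta\|\le14\lambda.\tag{3}$$

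Let $h\in S\cap A$. A set of $c$ of $x$-mass at least $\eta$ satisfies both $a_c\le r$ and $e(c,h)\le\eta^{-1/p}\|e(h,\cdot)\|$. Therefore
$$Q(S)\le2r+g_h.\tag{4}$$
Also $\|a+d(z,\cdot)\|\le5\lambda$, so at least half of the mass has $a_c+d(z,c)\le10\lambda$. Therefore, for all $h\in S$ and $c\in A$,
$$Q(S)\le\delta(h)\le13\lambda+v_{ch}.\tag{5}$$
In Claim 11, each demand is an item whose weight is its probability, whose function is $\delta$, and whose penalty is $Q(S)^p$ after the last round.

**The potential.** For the analysis we track a vector $u$, initially $x$, with $u_o=0$. When $h$ is selected, we *reset* $u$ to zero with probability $u_hs_h/y_h$. Otherwise the step is *ordinary*, and we multiply each $u_c$ by $1-\kappa_{ch}$. We always have $u\le x$ and $u\le y$. Put
$$T_c=(3g_c)^p,\qquad I_c=(2r+g_c)^p,\qquad b=\Big(\frac{Q(S)}{1+\gamma}\Big)^p,\qquad W=\sum_cu_cT_c+(1-|u|)\,b,$$
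where $|u|=u(A)$. Initially $W=3^p\|g\|^p$.

By (4), a reset changes $W$ by at most $I_h-W$. Let $b'\le b$ be the value of $b$ after an ordinary step. That step changes $W$ by at most
$$\sum_cu_c\kappa_{ch}\big(\min\{b,v_{ch}^p\}-T_c\big)+\sum_cu_c\kappa_{ch}\,(b'-v_{ch}^p)_+.\tag{6}$$

Let $\Gamma$ be the total of the second sum in (6) over all ordinary steps. We claim that on every run
$$\Gamma\le\eta\,(13\lambda/\gamma)^p.\tag{7}$$
If $b'>v_{ch}^p$, then (5) gives $b'\le(13\lambda/\gamma)^p$. Fix a level $\tau$, and consider the mass removed from $u$ in terms with $v_{ch}^p\le\tau<b'$. After the last step containing such a term, we have $Q(S)^p>\tau$, while every $c$ involved has $(a_c+d(c,S))^p\le\tau$. These $c$ therefore have total $x$-mass below $\eta$, and each has lost at most $x_c$. Integrating over $\tau\in[0,(13\lambda/\gamma)^p]$ proves (7).

**The drift.** We now sum the remaining changes with $\pi_h$ replaced by $y_h/s_h$. A reset through $h$ then has weight $u_h$, and an ordinary step has weight $y_h/s_h-u_h$. Define the nonnegative vectors
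$$\omega_c(h)=(y_h/s_h-u_h)\kappa_{ch},\qquad\nu_c(h)=u_h(1-\kappa_{ch}).$$
By (1), $\omega_c(B)-\nu_c(B)=\min\{1,y(B)\}-u(B)\ge0$ for every ball $B$ centered at $c$, and the total masses differ by $1-|u|$. The function $b-\min\{b,v_{ch}^p\}$ is nonnegative and nonincreasing in $d(c,h)$. Its sum against $\omega_c$ is thus at least its sum against $\nu_c$, which gives
$$\sum_h\omega_c(h)\big(\min\{b,v_{ch}^p\}-T_c\big)\le\sum_hu_h(v_{ch}^p-T_c)_++(1-|u|)(b-T_c).$$
Multiply by $u_c$, sum over $c$, and add the reset contribution $\sum_hu_h(I_h-W)$. The terms containing $b$ cancel, leaving
$$\sum_{c,h}u_cu_h\big[I_h-T_c+(v_{ch}^p-T_c)_+\big]+(1-|u|)\sum_cu_c(I_c-T_c).\tag{8}$$

The last sum is nonpositive because $r\le g_c$. For the first sum, convexity and $r\le\min\{g_c,g_h\}$ give
$$I_h\le T_h-\tfrac23(T_h-T_c)_+,\qquad(2g_c+g_h)^p\le\tfrac23T_c+\tfrac13T_h.$$
Also $v_{ch}\le2g_c+g_h+e(c,h)$. So $v_{ch}^p\le(1+\gamma)(2g_c+g_h)^p+C_\gamma e(c,h)^p$, where $C_\gamma$ depends only on $p$ and $\gamma$. The bracket in (8) is therefore at most
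$$(T_h-T_c)+\gamma\big(\tfrac23T_c+\tfrac13T_h\big)+C_\gamma e(c,h)^p.$$
The first term sums to zero by symmetry. Using $u\le x$, expression (8) is at most
$$R:=\gamma3^p\|g\|^p+C_\gamma\|e\|^p.$$

We return to the true probabilities. Each change summed above is a nonnegative term minus a nonnegative term. The subtracted terms have weighted sum at most $|u|W+\sum_cu_cT_c\le2W$. By (2), the expected change of $W$ in one round, apart from $\Gamma$, is at most $(4\gamma W+2R)/\Delta$. With (7) and the discrete Grönwall inequality, the final potential satisfies
$$\mathbb EW\le e^{4\gamma H}\big(3^p\|g\|^p+2HR+\eta(13\lambda/\gamma)^p\big).\tag{9}$$

**Finishing.** By (1) and (2), the final vector $u$ satisfies $\mathbb Eu_c\le e^{-H/2}x_c$. By (5), $Q(S\cup S')^p\le\min\{Q(S)^p,\min_{s\in S'}\delta(s)^p\}$. Claim 11 now gives, on average over the demands,
$$\mathbb E\,Q(S\cup S')^p\le(1+\gamma)^p\,\mathbb EW+e^{-H/2}\,140^p\,\mathbb E\lambda^p.$$
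Substitute (9) and (3). Choose $H$ to make $e^{-H/2}$ small, then $L$ to make $\gamma H$ small, and then $\eta$ to make $\eta\gamma^{-p}$ small. The coefficient of $\mathbb E\|a\|^p$ can thus be made at most $3^p+\varepsilon$, and the coefficient of $\mathbb E\|e\|^p$ is some constant $K$. ∎

### A.3 Proof of Lemma 7

We choose a large $m$, then a large $n_0$, then a small $\xi$, and then a large $B$. Put $M=n_0+Bm+1$.

Draw $j$ uniformly from $V$. Given $j$, all samples below are independent with law $x_j$. In this proof, $\|\cdot\|$ denotes the $L^p$ norm over $j$ and the samples. Thus $\|d(j,c)\|=\ell$ for a sample $c$.

**A visible scale.** From samples $c_0,c_1,\dots$ define $\sigma=\max_{1\le i\le n_0}d(c_0,c_i)$. Then $\mathbb E\sigma^p\le n_0(2\ell)^p$. Call $j$ *near* if $d(j,c_0)\le\sigma/\varepsilon$. Call a candidate $c$ *inner* if $d(c_0,c)\le\sigma$, and *outer* otherwise. By symmetry, given $j$ and $c_0$, a fresh sample is outer with probability at most $1/n_0$.

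**Stable estimates.** Let $c$ be a fresh sample, and let $G$ be the event that $j$ is near and $c$ is inner. For $i\ge n_0$ put
$$Z_i=\mathbf 1_G\cdot\mathbb E\big[d(j,c)^p\ \big|\ c,\ \mathbf 1_{\rm near},\ c_0,\dots,c_i\big].$$
This is a martingale bounded by $\Theta=(2\sigma/\varepsilon)^p$, and $\Theta$ is known at time $n_0$. With the convention $0/0=0$, the sequence $Z_i/\sqrt\Theta$ is also a martingale, and its second moment is at most $\mathbb EZ_i\le\ell^p$.

By orthogonality of increments, some $i^*\in\{n_0,n_0+m,\dots,n_0+(B-1)m\}$ satisfies $\mathbb E[(Z_i-Z_{i^*})^2/\Theta]\le\ell^p/B$ for all $i^*\le i\le i^*+m$. For these $i$ and for large $B$, Cauchy–Schwarz gives
$$\big\|Z_i^{1/p}-Z_{i^*}^{1/p}\big\|^p\le\mathbb E|Z_i-Z_{i^*}|\le\sqrt{\ell^p\,\mathbb E\Theta/B}\le(\xi\ell)^p.\tag{10}$$
By exchangeability, (10) also holds when the extra conditioning is on any other set of at most $m$ fresh samples.

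**The demands.** Let $P=(c_0,\dots,c_{i^*})$. On $G$, the value $Z_{i^*}^{1/p}$ depends only on $P$ and $c$. Denote it by $\bar a(P,c)$, and set $\bar a=0$ where it is undefined. The random pair $(j,P)$ defines the demand $(x_j,a)$ with
$$a_c=\begin{cases}\bar a(P,c)&\text{if $j$ is near and $c$ is inner,}\\ d(j,c)&\text{otherwise.}\end{cases}$$
The sample space has polynomial size, so $i^*$ and these demands can be computed by enumeration. The tower rule gives $\|a_c\|=\ell$.

To bound the defect, take fresh samples $c,c'$.

- If $j$ is not near, or both samples are outer, the defect is zero.
- If exactly one sample is inner, say $c$, the defect is at most $d(j,c)$. Given $j$, this distance is independent of the event that $c'$ is outer.
- If $j$ is near and both are inner, condition on $P,c,c'$ and nearness. By Minkowski's inequality, $d(c,c')$ is at most the sum of the conditional $L^p$ norms of $d(j,c)$ and $d(j,c')$. Inequality (10) compares these norms with $a_c$ and $a_{c'}$.

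Hence $\|e(c,c')\|\le2n_0^{-1/p}\ell+2\xi\ell\le\zeta\ell$.

**A cheap rule.** Step 3 uses the cheapest map from $M$ samples to $S$, so it suffices to exhibit one cheap map. Read $P$ and $m$ fresh samples $c'_1,\dots,c'_m$. If some $c'_l$ is outer, set $c^*=c_0$. Otherwise let $c^*$ be the fresh sample minimizing $\bar a(P,c)+d(c,S)$. Output the center of $S$ nearest to $c^*$. Its distance from $j$ is at most $d(j,c^*)+d(c^*,S)$.

Put $v=\min_l(a_{c'_l}+d(c'_l,S))$. There are three cases.

1. *Some fresh sample is outer.* The distance is at most $2d(j,c_0)+d(j,S)$. Given $j$ and $c_0$, this case has probability at most $m/n_0$.
2. *All are inner and $j$ is not near.* The fresh samples are within $2\sigma$ of each other. The distance is at most $v+4\sigma\le v+4\varepsilon\,d(j,c_0)$.
3. *All are inner and $j$ is near.* Condition on all samples and on nearness. This determines $c^*$ and $v$. The conditional $L^p$ norm of the distance is at most $v+\sum_l|a'_l-a_{c'_l}|$, where $a'_l$ is the conditional $L^p$ norm of $d(j,c'_l)$. By (10), the sum contributes at most $m\xi\ell$ to the overall norm.

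Write $Q=Q_\eta(S)$. Given $(j,P)$, let $E$ be the set of $c$ with $a_c+d(c,S)\le Q$. It has mass at least $\eta$. We have $v\le Q$ unless $c'_2,\dots,c'_m$ all miss $E$, and in any case $v\le a_{c'_1}+d(j,c'_1)+d(j,S)$. Combining the cases by Minkowski's inequality,
$$n^{-1/p}\mathcal L_p(\mu,S)\le\|Q\|+4\varepsilon\ell+m\xi\ell+\chi\,\big(2\ell+\|d(j,S)\|\big),$$
where $\chi=(m/n_0)^{1/p}+(1-\eta)^{(m-1)/p}$.

Finally, $d(j,S)\le Q+\min_{c\in E}d(j,c)$, so $\|d(j,S)\|\le\|Q\|+\eta^{-1/p}\ell$. Choose $m$ and $n_0$ so that $\chi(2+\eta^{-1/p})\le\varepsilon$, and take $\xi\le\varepsilon/m$. ∎

### A.4 Proof of Lemma 8

We adapt the argument of [16]. For $s\in S$, put $w_s=\sum_j\mu_j(s)$ and $\rho_s=d(s,S\setminus\{s\})$. While $|S|>k$, merge a center minimizing $w_s\rho_s^p$ into its nearest other center. This preserves $M$-fairness and raises the cost by at most $(w_s\rho_s^p)^{1/p}$. If that quantity never exceeds $\varepsilon\,\mathrm{OPT}/t$, we are done.

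Otherwise, consider the first set $S$ at which it does. The current cost is at most $5\,\mathrm{OPT}$, we have $|S|>k$, and every $s\in S$ satisfies $w_s\rho_s^p>(\varepsilon\,\mathrm{OPT}/t)^p$. Let $O$ be an optimal set of centers. By Minkowski's inequality, $\sum_sw_sd(s,O)^p\le(6\,\mathrm{OPT})^p$.

Put $\xi=\varepsilon/12$, and call $s$ *good* if some $o(s)\in O$ is within distance $\xi\rho_s$ of it. At most $B=(6t/(\varepsilon\xi))^p$ centers are not good. The centers $o(s)$ are distinct, so the set $O'$ of the other optimal centers has size at most $B$.

Guess $O'$ and the centers that are not good. For each good $s$, let $V_s=\{j:d(j,s)\le\rho_s/3\}$. These sets are disjoint. Choose a candidate $c_s$ within $\xi\rho_s$ of $s$ that minimizes $\sum_{j\in V_s}d(j,O'\cup\{c_s\})^p$. Let $S^*$ consist of $O'$ and all the $c_s$. It has at most $k$ centers.

For $j\in V_s$ and any other good $s'$,
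$$d(j,o(s'))\ge(\tfrac23-\xi)\rho_s\ge d(j,o(s)).$$
So $d(j,O)=d(j,O'\cup\{o(s)\})$, and the individuals of $V_s$ together pay no more under $S^*$ than under $O$.

Now let $j$ lie in no $V_s$. If its nearest optimal center is in $O'$, it loses nothing. If that center is $o(s)$, then $d(j,O)\ge\rho_s/4$, and so $d(j,c_s)\le d(j,O)+2\xi\rho_s\le(1+\varepsilon)d(j,O)$.

Thus $(\sum_jd(j,S^*)^p)^{1/p}\le(1+\varepsilon)\,\mathrm{OPT}$. Fact 3 gives a $1$-fair assignment to $S^*$ of cost at most $(3+\varepsilon)\,\mathrm{OPT}$. The algorithm tries all guesses at every stage of the merging, computes the cheapest fair assignment for each, and returns the best solution found with at most $k$ centers. ∎

## B Missing Details from Section 4

### B.1 Label Cover

An instance is a biregular bipartite graph with left side $\mathcal V$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi:\Sigma\to\Sigma'$ on every edge. A labeling satisfies an edge if its map sends the left label to the right label. For every $\gamma>0$, it is NP-hard to distinguish *satisfiable* instances from *$\gamma$-sound* ones, in which no labeling satisfies more than a $\gamma$ fraction of the edges. The alphabet sizes and degrees depend only on $\gamma$ [6, 11, 19].

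A *block* consists of a right vertex and a sequence of $m$ incident edges, with repetition allowed. Write $v_l$ and $\pi_l$ for the left endpoint and map of its $l$-th edge. Given lists $L_v\subseteq\Sigma$, call the block *separated* if the sets $\pi_l(L_{v_l})$ are pairwise disjoint. We use the following standard consequence.

**Claim 12.** *Fix $m$, $h$ and $\beta>0$, and let $\gamma$ be small enough. In a $\gamma$-sound instance, any lists of average size at most $h$ leave at least a $1-\beta$ fraction of the blocks separated.*

**Proof.** At most a $\beta/2$ fraction of the blocks contain a list longer than $h'=2mh/\beta$. Let $\alpha$ be the probability that two fixed positions of a random block have lists of size at most $h'$ with intersecting projections. Label each left vertex randomly from its list, or arbitrarily if the list is empty. Label each right vertex by projecting a fresh random list element along a random incident edge. This satisfies at least an $\alpha/h'^2$ fraction of the edges in expectation, so $\alpha\le\gamma h'^2$. Take $m^2\gamma h'^2\le\beta/2$. ∎

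### B.2 Proof of Theorem 9

Let $q$ be a large integer. For $i\in[q]$, let $P_i$ be the distribution on $[q]$ that returns $i$ with probability $1-1/q$ and a uniform element otherwise. Fix a positive rational $\kappa\ge D_f(P_1\|P_2)$. Choose $m$ so that $D_f\le M\kappa/m$ implies $D_{\rm TV}\le1/q$. Choose $\gamma$ by Claim 12 with $h=Mq$ and $\beta=1/q$.

**The instance.** The candidates are the triples $(v,a,i)\in\mathcal V\times\Sigma\times[q]$, and $k=q|\mathcal V|$. Each block has one individual for every $z\in[q]^{[m]\times\Sigma}$. This individual is at distance $1$ from the candidates $(v_l,a,z_{l,a})$, for all $l$ and $a$, and at distance $3$ from the other candidates. Distinct points of the same kind are at distance $2$. This is a metric.

Within a block, call $J\subseteq[m]\times\Sigma$ *scattered* if $\pi_l(a)\ne\pi_{l'}(a')$ whenever $(l,a),(l',a')\in J$ and $l\ne l'$. Set $\mathcal F(z,z')=\kappa/m$ if $z$ and $z'$ belong to the same block and differ on a scattered set. All other pairs are unconstrained.

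**Completeness.** Let $\psi$ be a satisfying labeling, and open all candidates $(v,\psi(v),i)$. Individual $z$ picks $l\in[m]$ uniformly, draws $i$ from $P_{z_{l,\psi(v_l)}}$, and goes to $(v_l,\psi(v_l),i)$. Its expected $p$-th power cost is at most $1+3^p/q$.

The coordinates $(l,\psi(v_l))$ all have the same projection, so a scattered set contains at most one of them. By joint convexity, each constrained pair has divergence at most $\kappa/m$.

**Soundness.** Take an $M$-fair solution with $|S|\le Mk$. Let $L_v$ be the set of labels $a$ for which some $(v,a,i)$ is open. These lists have average size at most $Mq$. In a separated block, the set $J=\{(l,a):a\in L_{v_l}\}$ is scattered, and no vertex with a nonempty list occurs twice.

Fix such a block. Draw $z$ uniformly, and obtain $z'$ by resampling the coordinates in $J$. Fairness gives $D_{\rm TV}(\mu_z,\mu_{z'})\le1/q$. Let $N(z)$ be the set of open centers at distance $1$ from $z$. It depends only on the coordinates of $z$ in $J$, so it is independent of $z'$. It contains any fixed center with probability at most $1/q$. Hence
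$$\mathbb E\,\mu_z(N(z))\le\frac1q+\mathbb E\,\mu_{z'}(N(z))\le\frac2q.$$
By Claim 12, the average $p$-th power cost is at least $3^p(1-3/q)$. The ratio between the costs in the two cases tends to $3$ as $q\to\infty$.

**The case $A=V$.** Make every candidate an unconstrained individual, and allow every individual as a center. For large $m$, both the number of original candidates and $Mk$ are negligible compared with the number of individuals. A center opened at an original individual is at distance $2$ from every other original individual. The same argument gives a ratio tending to $2$. ∎

### B.3 Proof of Theorem 10

We combine two hard problems, both obtained from the same SAT formula, with an expander. None of the constants $b,\delta,\lambda,g,r,\xi$ below depends on $p$.

**A set system.** Apply Claim 12 with $m=2$, $h=6$ and $\beta=\frac12$. The universe $U$ consists of the pairs (block, $z$) with $z\in\{1,2\}^{\Sigma'}$. The set indexed by $(v,a)$ contains such a pair if $v_l=v$ and $z_{\pi_l(a)}=l$ for some $l$. Put $k_0=|\mathcal V|\le|U|$. Set sizes and element frequencies are bounded by a constant $b$. By taking disjoint copies of the Label Cover instance, we may assume that $|U|$ is large.

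In the satisfiable case, the $k_0$ sets $(v,\psi(v))$ cover $U$. In the sound case, any $6k_0$ sets miss an element in every separated block: take $z=2$ on $\pi_1(L_{v_1})$ and $z=1$ elsewhere. They therefore miss at least $\delta|U|$ elements, where $\delta=2^{-|\Sigma'|-1}$.

**An expander.** For a small constant $\lambda$, take a multigraph on $U$ of constant degree $g$, viewed as $g|U|$ arcs. We require that the number of arcs from any $X$ to any $Y$ is within $\lambda g\sqrt{|X||Y|}$ of $g|X||Y|/|U|$. Such graphs can be built in polynomial time [14].

**A hypergraph.** Fix an integer $r\ge\max\{3,2gb\}$ and put $\xi=\min\{\delta^2/8,1/(2r)\}$. By [9], for an $r$-uniform hypergraph on $N$ vertices it is NP-hard to distinguish the following cases:

- There is a vertex cover of size at most $(\frac1{r-1}+\xi)N\le2N/r$.
- Every set of at least $\xi N$ vertices contains an edge.

**The instance.** Each hypergraph vertex gets its own copy of the following gadget. Every set has a *left* candidate and a *right* candidate. Every arc $\alpha=(u,u')$ has:

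- a left individual, adjacent to the left candidates of the sets containing $u$;
- a right individual, adjacent to the right candidates of the sets containing $u'$;
- a *bridge* candidate, adjacent to these two individuals.

For each hyperedge $E$ and arc $\alpha$, add an isolated *auxiliary* individual. Its *partners* are the $2r$ individuals of $\alpha$ in the gadgets of $E$. Set $\mathcal F=1-\frac1{2r-1}$ between it and each partner.

Replace each non-auxiliary individual by the same number of twins, with $\mathcal F=0$ among them. Use enough twins that the number $n'$ of non-auxiliary individuals is at least $5^p$ times the number of auxiliary ones. All other pairs are unconstrained. Distances are shortest-path distances truncated at $5$, and $k=3k_0N$.

**Completeness.** In every gadget, open a set cover on both sides. In the gadgets of the vertex cover, also open all bridges and assign their individuals to them. This uses at most $2Ng|U|/r\le k_0N$ bridges, because $|U|\le bk_0$. Assign every other non-auxiliary individual to an adjacent open center.

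The partners of an auxiliary individual now use at most $2r-1$ distinct centers. The uniform distribution on these centers satisfies its constraints. Hence $\mathrm{OPT}^p\le2n'$.

**Soundness.** At least half of the gadgets contain at most $6k_0$ centers. Fix one of them. Call an arc *split* if no open center is within distance $3$ of both of its individuals.

At least $(\delta^2-\lambda)g|U|$ arcs lead from an element missed on the left to an element missed on the right. For such an arc, no open left candidate is within distance $3$ of its right individual, since it would have to be adjacent to its left individual. The same holds with the sides exchanged.

An open bridge of $(u_0,u_0')$ is within distance $3$ of both individuals of $(u,u')$ only if $u$ equals or shares a set with $u_0$, and $u'$ equals or shares a set with $u_0'$. This affects at most $g(b^4/|U|+\lambda b^2)$ arcs per bridge, and at most $6|U|$ bridges are open. For small $\lambda$ and large $|U|$, at least a $\delta^2/2$ fraction of the arcs are therefore split.

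Thus at least a $\delta^2/4$ fraction of all pairs (gadget, arc) are split. For each arc, greedily choose disjoint hyperedges among the gadgets in which it is split, until fewer than $\xi N$ such gadgets remain. This yields at least $\delta^2Ng|U|/(8r)$ auxiliary individuals with disjoint sets of partners.

Let $z$ be one of them. Every open center is at distance $5$ from all but at most one of its partners. Exact fairness requires
$$\sum_{j\text{ partner of }z}\ \sum_s\min\{\mu_z(s),\mu_j(s)\}\ge\frac{2r}{2r-1}.$$
The terms with $d(j,s)<5$ contribute at most $\sum_s\mu_z(s)=1$. So the partners send total probability at least $1/(2r)$ to distance $5$, and their twins do the same. It follows that
$$\mathcal L_p(\mu,S)^p\ge5^p\cdot\frac{\delta^2}{32r^2}\,n'.$$
The ratio between the costs in the two cases is at least $5\,(\delta^2/(64r^2))^{1/p}$, which tends to $5$ as $p\to\infty$. ∎
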